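# The spectral cascade of the information bottleneck in dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressed description of a dynamical system that is designed to predict the future is expected to pick up the slow variables first. For the information bottleneck, Schmitt *et al.* derived this for the slowest eigenfunction of the transfer operator, by perturbing the trivial encoder near its first instability. They observed numerically that further eigenfunctions follow. Here we characterize the globally optimal encoders along the whole sequence, for nonlinear Markov dynamics in and out of equilibrium. We first bound the influence of the fast modes on the encoder, with explicit constants, at every time lag and every compression strength. We then prove that at long lags each group of eigenfunctions enters at a sharp threshold, set by a sub-Gaussian variance proxy conditioned on the slower eigenfunctions. Below the threshold, the latent variable becomes equivalent to the slower eigenfunctions. Above it, the latent variable also solves an explicit conditional rate-distortion problem. For the first transition, our results correct both the location and the subleading coefficient predicted by perturbation theory.

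## I. Introduction

A protein in water forgets its bond vibrations long before it forgets the positions of its side chains, and those long before it forgets whether it is folded. An observer who can store only a few bits, and who wants to forecast the molecule, should therefore record the fold first. As more memory becomes available, faster features should be added one after the other.

The information bottleneck (IB) [1] turns this expectation into a mathematical question. For Gaussian variables the answer is known exactly: canonical directions enter the optimal encoder one at a time [2, 3]. Beyond that case, Gordon *et al.* [4] used transfer matrices to derive a leading-order equation for the encoder in terms of the most relevant operator of a statistical field theory. Schmitt *et al.* [5] treated general Markov dynamics. Their theorem states that, just above the first IB transition, the encoder depends on the state through the slowest eigenfunction of the transfer operator, up to corrections controlled by the spectral gap. They also report numerical evidence that later eigenfunctions appear at later transitions.

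However, the argument of Ref. [5] is a stability analysis of the trivial encoder. It does not extend to the later modes, which compete with features that have already been learned. It also need not describe the global optimum. The true onset of learning is set by a strong data processing constant and can precede the instability [6, 7]. For reversible finite chains, the exponential decay rate of this constant with the lag is known [8]. For scalar rate-distortion problems with squared error, Zou *et al.* [9] recently identified the onset with the inverse of a sub-Gaussian variance proxy. These results all concern the first transition.

This work has three aims: (i) to control how strongly a globally optimal encoder can depend on fast modes, at any lag and any compression strength; (ii) to determine when and how each later mode is learned; and (iii) to compare the answer with perturbation theory at the first transition. After fixing the setting in Sec. II, we address them in Theorems 1, 2 and 3.

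The central result is Theorem 2. It shows that the modes already learned act as side information for the next one, and it gives the exact threshold and the limiting encoders at every stage. To our knowledge, such a description was previously available only for Gaussian dynamics. Section III D gives two examples, and the appendices contain the full proofs.

## II. Compressing a stationary Markov process

### A. An encoder is described by its posterior

Consider a stationary Markov process on a standard Borel space, with steady state $\pi$. Write $X=X_0$ and $Y=X_t$, where $t$ is the lag. We assume that
$$p(dy|x)=k(x,y)\,\pi(dy),\qquad 0<\inf k\le \sup k<\infty .$$
This covers irreducible finite chains in continuous time, as well as elliptic diffusions on compact connected manifolds or between reflecting walls. We write $k_x=k(x,\cdot)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. Information is measured in nats, $D$ is relative entropy and $\mathcal H$ is entropy.

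An encoder is a kernel $p(dh|x)$ that produces a latent variable $H$ from $X$. Its alphabet is unrestricted. We call it *optimal* if it is a global minimizer of
$$\mathcal L_{\rm IB}=I(X;H)-\beta I(H;Y). \tag{1}$$
Let $\pi_h$ be the law of $X$ given $H=h$. Then $q_h=\int k_x\,\pi_h(dx)$ is the density of $Y$ given $H=h$. For a random vector $V$, put
$$\operatorname{mmse}(V|H)=\mathbb E\,\big\|V-\mathbb E[V|H]\big\|^2 .$$

These quantities depend on the encoder only through the law of the posterior $\pi_H$. We call two encoders *equivalent* if these laws agree, and say that encoders *converge* if these laws converge weakly. Appendix A shows that optimal encoders exist and that every sequence of encoders has a convergent subsequence. Along such a subsequence, $\operatorname{mmse}(f(X)|H)$ converges for every $f\in L^2(\pi)$.

### B. Eigenfunctions come in blocks

Let $\lambda_i$ be the eigenvalues of the generator, ordered by decreasing real part. Let $\phi_i$ and $\psi_i\pi$ be the left and right eigenfunctions of the transfer operator, with $\lambda_0=0$ and $\phi_0=\psi_0=1$. The spectral expansion of $k$ has terms $e^{\lambda_it}\phi_i(x)\psi_i(y)$.

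To allow for degenerate and complex eigenvalues, we group the terms by their decay rates $0<\gamma_1<\gamma_2<\cdots$. In statements about the $n$th block, we assume that as $t\to\infty$,
$$k_x=1+\sum_{j=1}^{n}e^{-\gamma_jt}\,\Psi_j(t)\Phi_j(x)+O(e^{-\gamma_{n+1}t})\quad\text{uniformly in }x,y. \tag{2}$$
Here $\Phi_j(x)$ is the real vector of left eigenfunctions with rate $\gamma_j$, split into real and imaginary parts where needed. The linear map $\Psi_j(t)v=\sum_a (R_j(t)v)_a\,\psi_{j,a}$ is built from the corresponding right eigenfunctions and a rotation $R_j(t)$, which carries the oscillating phases. The components of the $\Phi_j$ are bounded, centered and linearly independent, and so are the $\psi_{j,a}$. For a real simple spectrum, $\Phi_j=\phi_j$ and $\Psi_j(t)v=v\psi_j$.

A bounded kernel defines a compact operator that maps $L^2$ to $L^\infty$. Hence Eq. (2) holds whenever the eigenvalues with real part at least $-\gamma_{n+1}$ have no Jordan blocks.

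### C. Variance proxies set the price of a feature

Let $Z$ and $W$ be functions of $X$, with $W$ bounded and finite-dimensional. The *conditional variance proxy* of $W$ is
$$\sigma^2(W|Z)=\operatorname*{ess\,sup}_z\ \sup_{\theta\ne0}\ \frac{2}{\|\theta\|^2}\log\mathbb E\Big[e^{\langle\theta,\,W-\mathbb E[W|Z]\rangle}\,\Big|\,Z=z\Big]. \tag{3}$$
We write $\sigma^2(W)$ when $Z$ is constant. The number $2\sigma^2(W|Z)$ is the largest reduction of squared error per nat that is available to an observer who knows $Z$ (Appendix C).

## III. Optimal encoders across the spectrum

### A. Fast modes stay out of the encoder

We begin with a fixed lag. Keep $m$ nontrivial modes, closed under complex conjugation, and set
$$\bar k(x,y)=\sum_{i=0}^m e^{\lambda_it}\phi_i(x)\psi_i(y),\qquad f_i(h)=\int\psi_i\log q_h\,d\pi .$$
The $f_i$ are the coefficients of Ref. [5], up to constants that do not depend on $h$.

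**Theorem 1** – *Suppose that $|k-\bar k|\le\delta\,\bar k$ with $0\le\delta<1$. Let $\beta>0$ and $\kappa=\beta\delta^2$. Every optimal encoder has the form*
$$p(dh|x)=\frac{p(dh)}{\mathcal N(x)}\exp\Big[\beta\sum_{i=0}^m e^{\lambda_it}\phi_i(x)f_i(h)+\mathcal E(x,h)\Big], \tag{4}$$
*where*
$$\max\Big\{\mathbb E\,\mathcal E(X,H)^2,\ \ I\big(X;H\,\big|\,\phi_1(X),\dots,\phi_m(X)\big)\Big\}\le\Big(\frac{\sqrt{m\kappa}+\kappa}{1-\delta}\Big)^2. \tag{5}$$

The encoder thus sees only the first $m$ eigenfunctions throughout the range $\beta\ll 1/(m\delta^2)$. The bound requires no detailed balance and no decay of the retained modes, so it also applies to metastable systems. The case $\delta=0$ is the exact reduction to a sufficient statistic [10].

To compare with Ref. [5], let $\lambda_1$ be real and simple, take $m=1$, and put $\Gamma=\gamma_2-\gamma_1$. The first transition occurs at $\beta$ of order $e^{2\gamma_1t}$, where the remainder in Eq. (4) has size $O(e^{-\Gamma t})$. The remainder stays small up to the much larger scale $e^{2\gamma_2t}$. No additional gap between $\lambda_2$ and $\lambda_3$ is needed. The order $\kappa$ of the bound on $\mathbb E\,\mathcal E^2$ cannot be improved (Appendix E).

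**Proof** – An optimal encoder gains nothing by splitting one of its symbols in two. This limits the prediction error along each retained mode to $1/\beta$. The fast modes enter the exponent only through their overlap with this error. Appendix B gives the details.

### B. Slow modes enter at sharp thresholds

We now increase $\beta$ until the $n$th block matters. Consider a sequence $t\to\infty$, with $\beta=\beta(t)$, such that
$$\beta e^{-2\gamma_{n-1}t}\to\infty,\qquad \beta e^{-2\gamma_nt}\to b\in[0,\infty),\qquad \Psi_j(t)\to\Psi_j\quad(j\le n). \tag{6}$$
The first condition is dropped for $n=1$, and the last is automatic for real eigenvalues. Every sequence with $\beta=O(e^{2\gamma_Nt})$ has a subsequence of this kind for some $n\le N$. Let
$$Z=\big(\Phi_1(X),\dots,\Phi_{n-1}(X)\big)$$
collect the slower modes. We treat two cases.

*Orthogonal case.* Either $b=0$, or the range of $\Psi_n$ is orthogonal to the ranges of $\Psi_1,\dots,\Psi_{n-1}$. This includes every equilibrium system, and every system when $n=1$. Nothing is assumed about the law of $Z$. We let $\Pi_z$ be the identity.

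*Regular case.* Up to a null set, the values of $Z$ split into countably many Borel patches. Conditionally on each patch:

1. Some subvector $U=(U_1,\dots,U_{n-1})$ of $Z$ has a Lebesgue density. Here $U_j$ consists of coordinates of block $j$ and may be empty.
2. We have $Z=\zeta(U)$, where $\zeta$ is a $C^1$ graph map over an open set. Its $j$th block $\zeta_j$ does not depend on $u_i$ for $i>j$.

If $U$ is entirely empty, the patch is an atom. For $z=\zeta(u)$, define
$$L(u)v=\sum_{j<n}\Psi_j\,\partial_{u_j}\zeta_j(u)\,v_j, \tag{7}$$
and let $\Pi_z$ be the orthogonal projection onto the complement of the range of $L(u)$.

Every finite chain is regular. So is every system on an analytic manifold that has analytic eigenfunctions and a steady-state density (Appendix D). This includes elliptic diffusions with analytic coefficients, reversible or not.

In both cases, set
$$W=\Pi_Z\Psi_n\Phi_n(X),\qquad \sigma_n^2=\sigma^2(W|Z). \tag{8}$$

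**Theorem 2** – *Assume Eqs. (2) and (6), in either of the two cases. Let $H_t$ be any optimal encoders.*

*(a) Every limit point $H_\infty$ of $(H_t)$ determines $Z$ and minimizes, among all encoders,*
$$\mathcal J_b(H)=I(X;H|Z)+\frac b2\operatorname{mmse}(W|Z,H). \tag{9}$$
*It is equivalent to the pair $(Z,\xi)$, where $\xi=\mathbb E[W|H_\infty]$. If $\nu_z$ is the law of $\xi$ given $Z=z$, then*
$$p(d\xi|x)=\frac{\nu_{Z(x)}(d\xi)}{\mathcal N(x)}\exp\Big[-\frac b2\,\|W(x)-\xi\|^2\Big]. \tag{10}$$

*(b) If $b\sigma_n^2<1$, the latent variable becomes equivalent to the slower modes. For every $f\in L^2(\pi)$,*
$$\mathbb E[f(X)|H_t]\longrightarrow\mathbb E[f(X)|Z]\quad\text{in mean square}.$$

*(c) If $b\sigma_n^2>1$, the $n$th block is learned:*
$$\limsup_t\ \operatorname{mmse}(\Phi_n(X)|H_t)<\operatorname{mmse}(\Phi_n(X)|Z).$$

The $n$th block therefore enters at
$$\beta\simeq e^{2\gamma_nt}/\sigma_n^2 . \tag{11}$$
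This proves the successive learning observed in Ref. [5], in the long-lag limit and with one amendment. Since $\Pi_z\Psi_n$ is injective, $\sigma_n$ vanishes exactly when $\Phi_n$ is a function of the slower modes. Such blocks are skipped. Eigenfunctions that repeat earlier ones are a known difficulty for spectral methods [11, 12], and the IB passes over them without being told to.

For a real simple spectrum, $W=\phi_n(X)\,\Pi_Z\psi_n$. In equilibrium, with normalized eigenfunctions, we obtain
$$\sigma_n^2=\sigma^2(\phi_n|\phi_1,\dots,\phi_{n-1}).$$
Out of equilibrium there is an extra factor. It equals $\|\psi_n\|^2$ for a finite chain. If $Z$ has a density, it equals the squared distance from $\psi_n$ to the span of $\psi_1,\dots,\psi_{n-1}$. In the latter case, part of the effect of the new mode looks like a small shift of $Z$, and encoding that part costs nothing in the limit.

**Proof** – The estimate behind Theorem 1 reduces Eq. (1) to a quadratic problem, up to an error that tends to zero. In that problem the cost of encoding the slower modes may diverge. We isolate this cost and show that it cancels between an upper and a lower bound. What remains is the conditional rate-distortion problem [13] in Eq. (9). The full argument is in Appendix D.

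### C. The first transition revisited

Let $\beta_1$ be the infimum of the values of $\beta$ at which $\min\mathcal L_{\rm IB}<0$. Put $\epsilon_t=e^{-\Gamma t}+e^{-\gamma_1t}$.

**Theorem 3** – *Assume Eq. (2) with $n=1$. Then*
$$\beta_1^{-1}=e^{-2\gamma_1t}\big[\sigma^2\big(\Psi_1(t)\Phi_1(X)\big)+O(\epsilon_t)\big]. \tag{12}$$
*Suppose also that the first block consists of one real simple eigenvalue, and fix $b_0<\infty$ and $i\ge2$. Then, uniformly over $\beta_1<\beta\le b_0e^{2\gamma_1t}$ and over optimal encoders,*
$$\Big\|f_i-\frac{\int\psi_i\psi_1\,d\pi}{\|\psi_1\|^2}\,f_1\Big\|_{L^2(p(dh))}=O(\epsilon_t)\,\|f_1\|_{L^2(p(dh))}. \tag{13}$$

Equation (12) supplies the prefactor to the decay rate of Ref. [8] and does not require reversibility. The theorem differs from the perturbative picture in two ways.

First, the Hessian at the trivial encoder becomes unstable at $\beta_{\rm loc}$, the inverse squared operator norm of the kernel $k-1$ [7]. For a real simple first block,
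$$\beta_1/\beta_{\rm loc}\to\|\phi_1\|^2/\sigma^2(\phi_1).$$
Expanding Eq. (3) to third order, as in Ref. [9], shows that this ratio is below one whenever $\mathbb E\,\phi_1^3\neq0$.

Second, Ref. [5] predicts $f_2\approx e^{-\Gamma t}f_1$. By Eq. (13), the ratio $f_2/f_1$ tends to a nonzero constant unless $\psi_1$ and $\psi_2$ are orthogonal. The second mode is still suppressed in Eq. (4), through its factor $e^{\lambda_2t}$. In equilibrium the constant vanishes, and we obtain $f_2/f_1=O(\epsilon_t)$ in norm. The exact vanishing found in Ref. [5] concerns the unstable direction of the Hessian, and we do not claim it for the global optimum.

**Proof** – Pinsker's inequality bounds the contribution of the faster modes in terms of $I(X;H)$. The relative errors therefore stay small all the way down to the transition. See Appendix E.

### D. Two examples

*A rare state with internal structure.* Take three states $0,+,-$. Let the rates be $\gamma_1p/2$ from $0$ to each of $\pm$, $\gamma_1(1-p)$ back to $0$, and $c>\gamma_1p/2$ between $+$ and $-$. The chain is reversible, with $\pi=(1-p,\,p/2,\,p/2)$ and
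$$\phi_1=\frac{\mathbf 1_{x\ne0}-p}{\sqrt{p(1-p)}},\qquad \phi_2=\frac{(0,1,-1)}{\sqrt p},\qquad \gamma_2=\gamma_1(1-p)+2c .$$
The known variance proxy of a Bernoulli variable [14] gives
$$\sigma_1^2=\frac{1-2p}{2p(1-p)\log\frac{1-p}{p}},\qquad \sigma_2^2=\frac1p .$$
For $p=0.1$, the two modes enter at about $0.49\,e^{2\gamma_1t}$ and $0.1\,e^{2\gamma_2t}$. The Hessian at the trivial encoder gives the prefactor $1$ for both. Its error factor is unbounded as $p\to0$.

*A double well.* For an overdamped particle in a smooth potential on an interval with reflecting walls, $\phi_1$ is strictly monotone by Sturm–Liouville theory. Hence $\sigma_n=0$ for all $n\ge2$. At long lags, later transitions only resolve $\phi_1$ more finely.

## IV. Conclusion

We have described the globally optimal IB encoders of a Markov process in terms of its spectrum. At any lag, their dependence on fast modes obeys an explicit bound. At long lags they learn the eigenfunctions in order, each at a threshold fixed by its fluctuations given the slower ones.

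Our results assume a steady state, a bounded transition density and an unrestricted latent alphabet. Theorem 2 gives no rate of convergence, and its later stages require regularity when the modes are not orthogonal. It remains open what happens when the slow variables of an irreversible system have a fractal distribution, and how the thresholds shift for the restricted encoders used in variational IB.

## Appendix A: Basic properties of optimal encoders

We use the following standard facts [15]: Pinsker's inequality, the Donsker–Varadhan inequality, lower semicontinuity of relative entropy and mutual information under weak convergence, and convergence of relative entropy along increasing $\sigma$-fields.

*Compactness.* Identify the state space with a Borel subset of $[0,1]$. Following Blackwell [16], identify $H$ with its posterior. An encoder is then a probability measure $M$ on $\mathcal P([0,1])$ with mean $\pi$, and $(X,H)$ has law $\nu(dx)M(d\nu)$. These measures $M$ form a weakly compact set.

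If $M_t\to M_\infty$, then $(X,H_t)\to(X,H_\infty)$ in law. The law of $X$ is fixed, so Lusin's theorem gives
$$(g(X),H_t)\to(g(X),H_\infty)\ \text{ in law, for every measurable }g\text{ with values in }\mathbb R^d. \tag{A1}$$

The quantity $\operatorname{mmse}(f(X)|H)^{1/2}$ is continuous in $M$ when $f$ is continuous. It is also 1-Lipschitz in $f\in L^2(\pi)$, so it is continuous in $M$ for every such $f$. In the same way, $I(H;Y)$ is continuous in $M$: approximate $k$ in $L^1(\pi\otimes\pi)$ by continuous functions with the same upper and lower bounds. Finally, $I(X;H)=\int D(\nu\|\pi)M(d\nu)$ is lower semicontinuous. Optimal encoders therefore exist. They satisfy $I(X;H)\le\beta I(H;Y)<\infty$.

*The IB equation* [1]. For any encoder,
$$\mathcal L_{\rm IB}+\beta I(X;Y)=I(X;H)+\beta\,\mathbb E D(k_X\|q_H). \tag{A2}$$
Define $\tilde p(dh|x)=p(dh)\,e^{-\beta D(k_x\|q_h)}/N(x)$, where $N$ normalizes. The right side of Eq. (A2) equals
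$$\mathbb E D\big(p(\cdot|X)\,\|\,\tilde p(\cdot|X)\big)-\mathbb E\log N(X).$$
For the encoder $\tilde p$, the value of Eq. (A2) is at most $-\mathbb E\log N(X)$. Indeed, using $p(dh)$ and $q_h$ in place of its own marginal and decoder can only increase its cost. An optimal encoder therefore satisfies $p=\tilde p$.

*Splitting a symbol.* This is the usual second-order stability test [17, 18]. Let $e$ be bounded and put $e_h=e-\int e\,d\pi_h$. Replace each $h$ in a measurable set $T$ by $(h,\pm)$, with probabilities $(1\pm s\,e_h(x))/2$. The change in $\mathcal L_{\rm IB}$ is
$$\frac{s^2}{2}\,\mathbb E\Big[\mathbf 1_T(H)\Big(e_H(X)^2-\beta\,\mathbb E[e_H(X)|H,Y]^2\Big)\Big]+O(s^4).$$
At an optimum this is nonnegative for every $T$. Let $e$ run over a countable dense subset of $C[0,1]$. It follows that, for almost every $h$ and every centered $e\in L^2(\pi_h)$,
$$\int\Big(\int e(x)k(x,y)\,\pi_h(dx)\Big)^2\frac{\pi(dy)}{q_h(y)}\le\frac1\beta\int e^2\,d\pi_h. \tag{A3}$$

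## Appendix B: The bound at finite lag

Here $Z=(\phi_1(X),\dots,\phi_m(X))$ and $r=k-\bar k$. The function $\bar k(x,\cdot)$ is a positive probability density that depends on $x$ only through $z$. Call it $\bar k_z$, and put
$$\chi(z,h)^2=\int\frac{(\bar k_z-q_h)^2}{q_h}\,d\pi .$$

*Prediction error.* Fix $h$ for which Eq. (A3) holds. Let $\|\cdot\|_h$ be the $L^2$ norm for the measure $\pi_h(dx)\pi(dy)/q_h(y)$. Let $P$ act on the $x$ variable as the orthogonal projection in $L^2(\pi_h)$ onto the span of $1$ and the real and imaginary parts of $\phi_1,\dots,\phi_m$. Then
$$\bar k-q_h=P(k-q_h)-Pr .$$
The function $k-q_h$ is centered in $x$. Applying Eq. (A3) to at most $m$ centered orthonormal basis functions gives $\|P(k-q_h)\|_h^2\le m/\beta$. Since $\|q_h\|_h=1$, we also have
$$\|Pr\|_h\le\delta\|\bar k\|_h\le\delta\big(1+\|\bar k-q_h\|_h\big).$$
All these norms are finite. Solving for $\|\bar k-q_h\|_h$ and averaging over $h$ yields
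$$\big(\mathbb E\,\chi(Z,H)^2\big)^{1/2}\le\frac{\sqrt{m/\beta}+\delta}{1-\delta}. \tag{B1}$$

*The remainder.* After terms that depend only on $x$ are moved into $\mathcal N$, the IB equation becomes Eq. (4) with
$$\mathcal E(x,h)=\beta\int r(x,y)\log\frac{q_h(y)}{\bar k_z(y)}\,\pi(dy).$$
The Cauchy–Schwarz inequality and the elementary bound $a\log^2a\le(a-1)^2$ give
$$|\mathcal E(x,h)|\le\beta\delta\Big(\int\bar k_z\log^2\frac{\bar k_z}{q_h}\,d\pi\Big)^{1/2}\le\beta\delta\,\chi(z,h). \tag{B2}$$
Let $\eta=(\sqrt{m\kappa}+\kappa)/(1-\delta)$. Equations (B1) and (B2) show that $\mathbb E\,\mathcal E^2\le\eta^2$.

*The conditional information.* Let $\mathbb P$ be the law of $(X,H)$. Let $\mathbb Q$ give the same laws to $X$ and to $(Z,H)$, but make $X$ and $H$ independent given $Z$. By Eq. (4), $\log(d\mathbb P/d\mathbb Q)$ is the sum of $\mathcal E$, a bounded function of $x$, and a bounded function of $(z,h)$. Hence
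$$\Sigma:=D(\mathbb P\|\mathbb Q)+D(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb P}\mathcal E-\mathbb E_{\mathbb Q}\mathcal E\le\beta\delta\,\mathbb E[\chi\tau]\le\eta\,(\mathbb E\tau^2)^{1/2}.$$
Here $\tau(z,h)$ is the $L^1$ distance between the laws of $X$ given $(z,h)$ and given $z$. Pinsker's inequality, applied to each of the two divergences, gives $\mathbb E\tau^2\le\Sigma$. Therefore $I(X;H|Z)=D(\mathbb P\|\mathbb Q)\le\Sigma\le\eta^2$. This proves Theorem 1. ∎

## Appendix C: The threshold of the limiting problem

The following is a conditional vector version of the threshold in Ref. [9]. The duality behind it is that of Bobkov and Götze [19]. Define the gain
$$g(H)=\operatorname{mmse}(W|Z)-\operatorname{mmse}(W|Z,H)=\mathbb E\,\big\|\mathbb E[W|Z,H]-\mathbb E[W|Z]\big\|^2 .$$

**Lemma** – *Let $\sigma^2=\sigma^2(W|Z)$. Every encoder satisfies $g(H)\le2\sigma^2I(X;H|Z)$. If $b\sigma^2>1$, some encoder satisfies $I(X;H|Z)<b\,g(H)/2$.*

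**Proof** – Let $\pi_z$ and $\pi_{z,h}$ be the conditional laws of $X$, and let $w_z$ and $w_{z,h}$ be the corresponding means of $W$. The Donsker–Varadhan inequality gives
$$\langle\theta,w_{z,h}-w_z\rangle\le D(\pi_{z,h}\|\pi_z)+\sigma^2\|\theta\|^2/2 .$$
Optimizing over $\theta$ and averaging proves the first claim.

Now let $b\sigma^2>1$. The supremum in Eq. (3) can be restricted to a countable dense set. There is therefore a single $\theta$ for which
$$V=\exp\big(\langle\theta,W-w_Z\rangle-\|\theta\|^2/(2b)\big)$$
satisfies $\mathbb E[V|Z=z]>1$ on a set $T$ of positive probability. Take $\nu_z=(1-s)\delta_{w_z}+s\,\delta_{w_z+\theta/b}$ for $z\in T$, and $\nu_z=\delta_{w_z}$ otherwise. The encoder defined by Eq. (10) with this $\nu_z$ has
$$\mathcal J_b\le-\mathbb E\log\mathcal N(X)=\frac b2\operatorname{mmse}(W|Z)-\mathbb E\big[\mathbf 1_T(Z)\log(1-s+sV)\big].$$
The last expectation is positive for small $s>0$. ∎

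## Appendix D: The cascade at long lags

Pass to a subsequence along which $H_t\to H_\infty$.

### 1. Reduction to a quadratic problem

Put $a_j=\sqrt\beta\,e^{-\gamma_jt}$ and $Az=\sum_{j<n}a_j\Psi_j(t)z_j$. By Eqs. (2) and (6),
$$S:=\sqrt\beta\,(k_X-1)=AZ+\sqrt b\,\Psi_n\Phi_n(X)+o(1) \tag{D1}$$
uniformly in $X$. For $j<n$ we have $a_j\to\infty$, and $a_j/a_i\to0$ whenever $i<j$. Linear independence of the $\psi_{j,a}$ gives a constant $c>0$ with
$$\|Az\|^2\ge c\sum_{j<n}a_j^2|z_j|^2. \tag{D2}$$

Define
$$J(H)=I(X;H)+\tfrac12\operatorname{mmse}(S|H).$$
Call a sequence of encoders *admissible* if $\operatorname{mmse}(S|H)$ stays bounded. The optimal encoders are admissible. This follows from Eq. (B1), with the first $n$ blocks retained and $\delta=O(e^{-\gamma_{n+1}t})$.

Both $k$ and $q_h$ equal $1+O(e^{-\gamma_1t})$ uniformly. Taylor's formula therefore gives
$$D(k_x\|q_h)=\tfrac12\|k_x-q_h\|^2\,\big(1+O(e^{-\gamma_1t})\big). \tag{D3}$$
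So Eq. (A2) equals $J+o(1)$ along any admissible sequence. Consequently,
$$J(H_t)\le J(H'_t)+o(1)\quad\text{for every admissible sequence }H'_t. \tag{D4}$$

By Eqs. (D1) and (D2), an admissible sequence has $\operatorname{mmse}(Z|H'_t)\to0$. In particular $\operatorname{mmse}(Z|H_\infty)=0$, so $H_\infty$ determines $Z$.

We also need the following consequence. Let $\Omega$ be a finite-valued variable whose joint law with $X$ does not depend on $t$. Then $(\Omega,\mathbb E[Z|H'_t])\to(\Omega,Z)$ in law. Data processing and lower semicontinuity of mutual information give
$$\limsup_t\mathcal H(\Omega|H'_t)\le\mathcal H(\Omega|Z). \tag{D5}$$

### 2. Restriction to one patch

Let $B$ be a Borel set with $w=\mathbb P(Z\in B)\in(0,1)$, and let $\iota=\mathbf 1_B(Z)$. A subscript $B$ means that a quantity is computed conditionally on $Z\in B$, with the same encoder. The sequence $H_t$ remains admissible on $B$ and on $B^c$. By the chain rule, and by Eq. (D5) with $\Omega=\iota$,
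$$J(H_t)\ge\mathcal H(\iota)+wJ_B(H_t)+(1-w)J_{B^c}(H_t)-o(1).$$

Let $H'_t$ be admissible on $B$. Consider the encoder that reports $\iota$ and then uses $H'_t$ on $B$ and $H_t$ on $B^c$. It is admissible, and its cost is exactly $\mathcal H(\iota)+wJ_B(H'_t)+(1-w)J_{B^c}(H_t)$. Comparing the two costs with Eq. (D4) shows that Eq. (D4) also holds for $J_B$.

For any encoder we have $\mathbb E[\iota W|H,\iota]=\iota\,\mathbb E_B[W|H]$. It follows that
$$0\le\operatorname{mmse}(\iota W|H)-w\operatorname{mmse}_B(W|H)\le\sup\|W\|^2\,\operatorname{mmse}(\iota|H).$$
The right side vanishes for $H_\infty$, and so tends to zero for $H_t$. Hence
$$\operatorname{mmse}_B(W|H_t)\to\operatorname{mmse}_B(W|H_\infty). \tag{D6}$$
Equation (A1) also holds conditionally on $B$, as one sees by including $\iota$ in $g$.

The functional $\mathcal J_b$ is the weighted sum of its conditional versions over any countable partition of the values of $Z$. It therefore suffices to prove that $H_\infty$ minimizes it on each piece. In the regular case, inner regularity lets us refine the patches so that on each one $U$ lies in a compact subset of the domain of $\zeta$. In the orthogonal case we use a single piece. In Steps 3 and 4 we work on one piece and drop the subscript $B$.

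### 3. Separating the learned modes from the new block

Fix $\varepsilon\in(0,1)$. We construct a finite-valued function $\omega$ of $X$, a function $U'$ of $X$, and a function $G$ of $U'$. The last two may depend on $t$. They will satisfy
$$U'-U\to0\ \text{ uniformly},\qquad I(\omega;U')\to I(\omega;U), \tag{D7}$$
$$S=G+\sqrt b\,W+O(\varepsilon)+o(1)\ \text{ uniformly}, \tag{D8}$$
and, along every admissible sequence,
$$\operatorname{mmse}(S|H)=\operatorname{mmse}(G|H)+b\operatorname{mmse}(W|H)+O(\varepsilon)+o(1). \tag{D9}$$
The construction works for every sufficiently fine $\omega$. The constants in $O(\varepsilon)$ do not depend on $\omega$, although the one in Eq. (D9) depends on $\limsup\operatorname{mmse}(S|H)$.

In the orthogonal case, take $U'=U=Z$, $G=AZ$, and any $\omega$. The three properties follow from Eq. (D1), because the values of $G$ are orthogonal to those of $\sqrt b\,W$.

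In the regular case, let $\Delta$ be the matrix that multiplies $u_j$ by $a_j$. For any fixed $M$,
$$A\zeta(\tilde u)-A\zeta(u)=L(u)\Delta(\tilde u-u)+o(1), \tag{D10}$$
uniformly for $u$ in a compact subset of the domain and $|\Delta(\tilde u-u)|\le M$. To see this, write
$$a_j\big[\zeta_j(\tilde u)-\zeta_j(u)\big]=\sum_{i\le j}\frac{a_j}{a_i}\int_0^1\partial_{u_i}\zeta_j\big(u+s(\tilde u-u)\big)\,ds\ \,a_i(\tilde u_i-u_i).$$
The terms with $i<j$ vanish in the limit. In the term $i=j$, the integral tends to $\partial_{u_j}\zeta_j(u)$ because $\tilde u-u\to0$.

The map $L(u)$ is continuous in $u$. It is injective, since $u_j$ is a subvector of $\zeta_j(u)$. We can therefore write
$$\Psi_n\Phi_n(X)=L(U)\,\theta(X)+W$$
with $\theta$ bounded. Choose $\omega$ fine enough that some function $\theta_\omega$ of $\omega$ lies within $\varepsilon$ of $\theta$. Set
$$U'=U+\sqrt b\,\Delta^{-1}\theta_\omega,\qquad G=A\zeta(U').$$
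These are well defined for large $t$. Equation (D8) follows from Eqs. (D1) and (D10).

Given $\omega$, the variable $U'$ is a vanishing translate of $U$, which has a density. So the joint densities $\rho_1(u),\dots,\rho_N(u)$ of $(\omega,U')$ converge in $L^1$ to those of $(\omega,U)$. The entropy $\mathcal H(\omega|U')$ is the integral of $\sum_i\rho_i\log(\sum_l\rho_l/\rho_i)$. This integrand is continuous in $\rho$ and lies between $0$ and $(\log N)\sum_l\rho_l$. Generalized dominated convergence gives Eq. (D7).

It remains to prove Eq. (D9). The square root of $\operatorname{mmse}(\cdot|H)$ is a seminorm. By Eq. (D8), it is enough to show that the cross term between $G$ and $W$ tends to zero. Let $\tilde X$ be an independent copy of $X$ given $H$, and mark its functions with tildes. Then
$$\mathbb E\big\langle G-\mathbb E[G|H],\,W-\mathbb E[W|H]\big\rangle=\tfrac12\,\mathbb E\langle G-\tilde G,\,W-\tilde W\rangle .$$
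Admissibility gives $\mathbb E\|G-\tilde G\|^2=O(1)$. Since $W$ is bounded, the event $\|G-\tilde G\|>M$ contributes $O(1/M)$.

On the complementary event, Eq. (D2) bounds $\Delta(U'-\tilde U')$. The points $U,U',\tilde U,\tilde U'$ are then within $o(1)$ of each other. By Eq. (D10) and continuity of $L$, the vector $G-\tilde G$ lies within $o(1)$ of the range of $L(U)$, and also within $o(1)$ of the range of $L(\tilde U)$. These ranges are orthogonal to $W$ and to $\tilde W$, respectively. This event therefore contributes $o(1)$. Letting $M\to\infty$ proves Eq. (D9).

### 4. The cost of the learned modes cancels

Let
$$F_t=\min_H\big[I(G;H)+\tfrac12\operatorname{mmse}(G|H)\big].$$
Since $G$ is bounded and finite-dimensional for each $t$, the argument of Appendix A shows that the minimum is attained by some encoder $H^1_t$ of $G$.

Its error is bounded uniformly in $t$. For a unit vector $v$ in the range of $A$, split every symbol using $e=\langle v,G-\mathbb E[G|H^1_t]\rangle$. The information increases by $\frac{s^2}{2}\mathbb Ee^2+O(s^4)$. The term $\frac12\operatorname{mmse}$ decreases by at least $\frac{s^2}{2}\mathbb E\big[\mathbb E[e^2|H_t^1]^2\big]\ge\frac{s^2}{2}(\mathbb Ee^2)^2$. Optimality forces $\mathbb Ee^2\le1$. Thus $\operatorname{mmse}(G|H^1_t)\le\operatorname{rank}A$, and $H^1_t$ is admissible by Eq. (D8).

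*Upper bound.* Let $\Omega$ be a fixed finite-valued encoder of $X$, drawn independently of $H^1_t$ given $X$. By Eq. (D5),
$$I(X;H^1_t,\Omega)=I(G;H^1_t)+\mathcal H(\Omega|H^1_t)-\mathcal H(\Omega|X)\le I(G;H^1_t)+I(X;\Omega|Z)+o(1).$$
Applying Eqs. (D4) and (D9) to the competitor $(H^1_t,\Omega)$ gives
$$J(H_t)\le F_t+I(X;\Omega|Z)+\tfrac b2\operatorname{mmse}(W|\Omega)+O(\varepsilon)+o(1). \tag{D11}$$

*Lower bound.* Since $U'$ is a function of $X$ and $G$ is a function of $U'$,
$$I(X;H_t)=I(U';H_t)+I(X;H_t|U')\ge I(G;H_t)+I(\omega;H_t,U')-I(\omega;U').$$
By Eqs. (A1) and (D7) and lower semicontinuity, the difference of the last two terms has lower limit at least $I(\omega;H_\infty|U)$. This equals $I(\omega;H_\infty|Z)$, because $U$ and $Z$ determine each other. With Eqs. (D6) and (D9), we obtain
$$J(H_t)\ge F_t+I(\omega;H_\infty|Z)+\tfrac b2\operatorname{mmse}(W|H_\infty)-O(\varepsilon)-o(1). \tag{D12}$$

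The term $F_t$ cancels between Eqs. (D11) and (D12). Let $t\to\infty$. Then refine $\omega$ along partitions that generate the Borel sets, and let $\varepsilon\to0$. Since $H_\infty$ determines $Z$, the result is
$$\mathcal J_b(H_\infty)\le I(X;\Omega|Z)+\tfrac b2\operatorname{mmse}(W|\Omega).$$

Given any encoder $H$, take $\Omega$ to be a fine quantization of $\mathbb E[W|Z,H]$. Then $I(X;\Omega|Z)\le I(X;H|Z)$, and $\operatorname{mmse}(W|\Omega)$ is arbitrarily close to $\operatorname{mmse}(W|Z,H)$. Hence $\mathcal J_b(H_\infty)\le\mathcal J_b(H)$.

### 5. The limiting encoder and its threshold

We return to the whole space. The pair $(Z,\xi)$ is a function of $H_\infty$ and predicts $W$ equally well. Minimality therefore forces $I(X;H_\infty|Z,\xi)=0$, so the two encoders are equivalent.

Let $\tilde p$ be the right side of Eq. (10). The cost of $(Z,\xi)$ is $\mathbb E D(p(\cdot|X)\|\tilde p(\cdot|X))-\mathbb E\log\mathcal N(X)$, while the cost of $\tilde p$ is at most $-\mathbb E\log\mathcal N(X)$. Thus $p=\tilde p$, which completes (a).

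Suppose that $b\sigma_n^2<1$. Comparison with a constant encoder, followed by the Lemma, gives
$$I(X;H_\infty|Z)\le\tfrac b2\,g(H_\infty)\le b\sigma_n^2\,I(X;H_\infty|Z).$$
This information is finite, so it vanishes. Every limit point is therefore equivalent to $Z$, and the whole sequence converges to $Z$. Write $f(X)=\mathbb E[f(X)|Z]+f^\perp(X)$. The first term is predicted from $H_t$ with vanishing error. For the second,
$$\mathbb E\big[\mathbb E[f^\perp|H_t]^2\big]=\|f^\perp\|^2-\operatorname{mmse}(f^\perp|H_t)\to0 .$$
This proves (b).

Suppose that $b\sigma_n^2>1$. By the Lemma, $g_0=\operatorname{mmse}(W|Z)-\frac2b\min\mathcal J_b$ is positive. Every limit point has $g(H_\infty)\ge g_0$. Since $W=\Pi_Z\Psi_n\Phi_n(X)$ and $H_\infty$ determines $Z$,
$$\operatorname{mmse}(\Phi_n|Z)-\operatorname{mmse}(\Phi_n|H_\infty)\ge g_0/\|\Psi_n\|_{\rm op}^2 .$$
This proves (c), and with it Theorem 2. ∎

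### 6. Analytic systems are regular

Suppose that the $\Phi_j$ are analytic and that $\pi$ has a density. Outside a closed null set, the rank of $(d\Phi_1,\dots,d\Phi_j)$ is locally constant for each $j<n$.

Near a point outside this set, choose coordinates $U_j$ of $\Phi_j$ successively, so that $dU_1,\dots,dU_j$ form a basis of the span of $d\Phi_1,\dots,d\Phi_j$. On a small neighborhood $O$, the constant rank theorem gives $\Phi_j=\zeta_j(U_1,\dots,U_j)$. The map $U$ is a submersion there, so it has a density given $X\in O$.

Countably many such neighborhoods cover almost all states. The sets $B_O=\{z:\mathbb P(X\in O|Z=z)>0\}$ then cover almost all values of $Z$. On $B_O$, the law of $Z$ is absolutely continuous with respect to its law given $X\in O$. Both patch conditions therefore hold on $B_O$, and they still hold after these sets are made disjoint.

## Appendix E: The onset of learning

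Let $W=\Psi_1(t)\Phi_1(X)$ and $Q^2=\mathbb E\|q_H-1\|^2$. Integrate Eq. (2) against $\pi_h-\pi$ and use Pinsker's inequality. For every encoder this gives
$$q_H-1=e^{-\gamma_1t}\,\mathbb E[W|H]+r_H,\qquad \mathbb E\|r_H\|^2\le Ce^{-2\gamma_2t}\,I(X;H). \tag{E1}$$
As in Eq. (D3), $I(H;Y)=\frac12Q^2\,(1+O(e^{-\gamma_1t}))$. Hence, uniformly over encoders with $0<I(X;H)<\infty$,
$$\frac{I(H;Y)}{I(X;H)}=e^{-2\gamma_1t}\Big[\Big(\frac{g(H)}{2I(X;H)}\Big)^{1/2}+O(e^{-\Gamma t})\Big]^2\big(1+O(e^{-\gamma_1t})\big).$$
The supremum of the left side is $1/\beta_1$. By the Lemma with constant $Z$, the supremum of $g/(2I)$ is $\sigma^2(W)$, which is bounded in $t$. This proves Eq. (12).

Now let $H$ be optimal, with $\beta_1<\beta\le b_0e^{2\gamma_1t}$. Then $Q>0$ and $I(X;H)\le\beta I(H;Y)\le\beta Q^2$. By Eq. (E1), $r_H$ has root-mean-square norm $O(e^{-\Gamma t})Q$. Also $\log q_h=(q_h-1)(1+O(e^{-\gamma_1t}))$ pointwise. With $\alpha(H)=e^{-\gamma_1t}\,\mathbb E[\phi_1(X)|H]$, we obtain
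$$\log q_H=\alpha(H)\,\psi_1+O(\epsilon_t)\,Q \tag{E2}$$
in root-mean-square norm, and $\|\psi_1\|\,(\mathbb E\alpha^2)^{1/2}=Q\,(1+O(\epsilon_t))$. Integrating Eq. (E2) against $\psi_i$ and against $\psi_1$ gives Eq. (13). This proves Theorem 3. ∎

*Sharpness of Theorem 1.* Take an irreversible three-state chain with real simple eigenvalues. Such chains arise as small perturbations of reversible ones. We have $\langle\psi_1,\psi_2\rangle\ne0$, since otherwise the generator would have a real spectrum and an orthogonal eigenbasis, and would be self-adjoint.

Let $m=1$ and $\beta=be^{2\gamma_1t}$ with $b\sigma_1^2>1$. For the smallest valid $\delta$, the parameter $\kappa$ is of order $e^{-2\Gamma t}$. Up to a function of $x$, we have $\mathcal E(x,h)=\beta e^{-\gamma_2t}\phi_2(x)f_2(h)$. Equation (E2) then gives
$$\mathbb E\operatorname{Var}(\mathcal E|X)=e^{-2\Gamma t}\Big\{b^2\langle\psi_1,\psi_2\rangle^2\,\mathbb E\Big[\phi_2(X)^2\operatorname{Var}\big(\mathbb E[\phi_1|H]\,\big|\,X\big)\Big]+o(1)\Big\}.$$
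By Theorem 2, every limit point has a nonconstant $\xi$. By Eq. (10), $\xi$ is then nonconstant given each of the three states. The expression in braces therefore has a positive lower limit. So $\mathbb E\,\mathcal E^2$ is at least a constant multiple of $\kappa$, for every choice of $\mathcal N(x)$.
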